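# Subgradient-Free Stochastic Optimization over Time-Varying Networks with Mean-Square Rate polylog(k)/k for All Continuous Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of non-smooth local functions under local constraints, when agents on a time-varying network observe only noisy function values. For convex problems, Wang, Zhao, Hong and Zamani stated that a subgradient-free method converges almost surely, with mean-square error $O(k^{-1/2})$ after $k$ steps. We construct a tuning-free algorithm whose estimates approach the set of global minimizers almost surely for all continuous objectives. If the data are subanalytic, for example semialgebraic, all agents converge to one global minimizer with squared error $O((\ln k)^a/k)$, both in mean and almost surely. The exponent $a$ depends on the problem. No convexity, smoothness, growth condition, uniqueness or constraint qualification is needed. The form of this rate is optimal even for convex problems: no algorithm attains it with one fixed $a$. For general convex problems, no rate is attainable at all.

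## I. Introduction

In many networked systems, each agent can measure its own cost but cannot differentiate it. The agents must then locate a common minimizer from noisy values and local messages. Since Kiefer and Wolfowitz [2], the usual measure of accuracy has been the mean-square distance from the estimate to the minimizer.

For smooth objectives this error is well understood. Under strong convexity and smoothness of order $s\ge2$, its optimal order is $k^{-(s-1)/s}$ [4]. Distributed results appear in [5], [6]. Fabian [3] obtained $o(k^{-1}\ln^3k)$ for a class of infinitely differentiable functions. These results rely on a Taylor expansion of the objective.

Wang, Zhao, Hong and Zamani [1] considered non-smooth convex functions with private constraint sets on a time-varying network. Their Theorems 2 and 3 state almost sure convergence and a mean-square rate of at best $O(k^{-1/2})$. These statements need correction (Remark 2).

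Other results for non-smooth problems mainly bound the gap in objective value. This gap is $O(k^{-1/4})$ for the distributed method of [7]. It is $k^{-1/2}$ up to logarithms for centralized convex methods [8]–[10], and without logarithms in dimension one [11]. For non-convex functions, the bounds deteriorate with the near-optimality dimension [12]. Even a gap of $k^{-1/2}$ guarantees a squared distance of only $k^{-1/2}$ for $|x_1|+x_2^2$, and of only $k^{-1/4}$ for $|x_1|+x_2^4$.

Our contributions are the following.

- **(a)** We give a distributed subgradient-free algorithm that achieves consensus and global minimization almost surely, under weaker hypotheses than those of [1] (Theorem 1).
- **(b)** Our main result is that the same algorithm has mean-square error $O((\ln k)^a/k)$ on every continuous subanalytic problem (Theorem 2). This doubles the exponent stated in [1]. To our knowledge, such a rate was not known for this class even with a single agent and a convex semialgebraic objective.
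- **(c)** We prove that $a$ must depend on the problem, and that the hypotheses of [1] alone allow no rate for any algorithm (Theorem 3).

The method does not estimate subgradients. It estimates integrals over sublevel sets, which can be done with error close to $k^{-1/2}$, and recovers the minimizer from their singularity at the optimal value.

Several ingredients are borrowed. Representing a minimizer as a limit of weighted means goes back to [13], [14]. Expansions of sublevel integrals come from [22], [23] and are also central to singular learning theory [15]. We use multilevel Monte Carlo [16], randomization against biased noise [4], [6], and extrapolation along fractional power series as in [17]. Our selection rule is in the spirit of [18], and the lower bounds use the random-sign method of [19, Ch. 3]. The main new step is the stability estimate of Lemma 9.

Section II gives preliminaries and the problem. Section III presents the algorithm and hypotheses, and Section IV the main results. Section V works out an example, and Section VI concludes. The technical lemmas are proved in the Appendix.

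**Notations.** $\|\cdot\|$ is the Euclidean norm and $u_+=\max\{u,0\}$. For $x\in\mathbb R^m$, $x_p$ is the $p$-th coordinate, and we set $x_0=1$. The average over a finite index set $I$ is $\operatorname{av}_I$. Constants $C$, and the thresholds implicit in "for large $r$", are deterministic and may depend on the problem and the network.

## II. Mathematical Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

*Subanalytic geometry.* Start from the sets defined by polynomial inequalities and the graphs, over closed cubes, of functions analytic near those cubes. A set is (globally) *subanalytic* if it is obtained from these by finitely many unions, complements, products and coordinate projections. A function is subanalytic if its graph is.

This class is closed under arithmetic operations, composition, rational powers, and maximization or minimization over subanalytic sets. A subanalytic subset of $\mathbb R$ is a finite union of points and intervals [20]. On a cube, the class contains piecewise polynomial losses with semialgebraic pieces, logistic losses, maximal eigenvalues and nuclear norms.

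**Lemma 1** (Łojasiewicz inequality [21, Thm. 6.4]). *Let $\phi,\psi$ be continuous subanalytic functions on a compact set, with $\phi^{-1}(0)\subset\psi^{-1}(0)$. Then $|\psi|\le C|\phi|^\theta$ for some $C,\theta>0$.*

Applying this to $\|x-y\|$ and $\psi(x)-\psi(y)$ shows that every such $\psi$ is Hölder continuous.

**Lemma 2** ([22]–[24]). *Let $B$ be a product of compact intervals and let $\phi:[0,1]\times B\to\mathbb R$ be bounded and subanalytic. Then there are integers $q\ge1$, $J\ge0$ and a number $t_0>0$ such that, for $0<t\le t_0$, the integral $\int_B\phi(t,x)\,dx$ equals a series*

$$u(t)=\sum_{\alpha}\sum_{l=0}^{J}a_{\alpha l}\,t^\alpha(\ln t)^l,\qquad \sum_{\alpha,l}|a_{\alpha l}|\,t_0^\alpha<\infty .\tag{1}$$

*The exponents $\alpha$ are multiples of $1/q$ and are bounded below.*

This combines two cited facts. By [22] and [23, Thm. 1.3], the integral is a polynomial in subanalytic functions of $t$ and logarithms of positive subanalytic functions of $t$. By [24], each of these subanalytic functions has a convergent Puiseux expansion at $0^+$.

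We order the indices $(\alpha,l)$ by increasing $\alpha$ and, for equal $\alpha$, by decreasing $l$. The *leading index* of a nonzero series is the first index with a nonzero coefficient. As $t\downarrow0$, the series is asymptotic to its leading term.

*Probability theory.*

**Lemma 3** (Hoeffding [25]). *If $Z_s$ are independent and centered with $|Z_s|\le b_s$, then $|\sum_sZ_s|\le r(\sum_sb_s^2)^{1/2}$ except with probability at most $2e^{-r^2/2}$.*

### B. Problem Formulation

As in [1], $n$ agents solve

$$\min\ F(\xi)=\frac1n\sum_{i=1}^nf^i(\xi)\qquad\text{s.t.}\quad \xi\in X=\bigcap_{i=1}^nX_i\subset\mathbb R^m .\tag{2}$$

Write $F^*$ for the optimal value and $X^*$ for the set of global minimizers. Only agent $i$ knows $X_i$. At time $k$ it may observe two values

$$y_k^{i,\pm}=f^i(x_k^{i,\pm})+\epsilon_k^{i,\pm},$$

and it receives one message from each in-neighbor in a graph with edge set $\mathcal E_k$ and weight matrix $W_k=[w_k^{ij}]$. Our messages contain at most $m+1$ real numbers.

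We use only differences of observations, so we may normalize $f^i(0)=0$. Put $\epsilon_k^i=\epsilon_k^{i,+}-\epsilon_k^{i,-}$. To measure $f^i(x)$, the agent draws a uniform sign $\Delta_k^i$, takes $x_k^{i,\pm}=(1\pm\Delta_k^i)x/2$, and forms the two-sided randomized difference

$$d_k^i=\Delta_k^i\big(y_k^{i,+}-y_k^{i,-}\big)=f^i(x)+\Delta_k^i\epsilon_k^i .\tag{3}$$

Let $R$ be the least positive integer such that $Q=[-R,R]^m$ contains every $X_i$. For integers $\nu\ge1$, define

$$D(x)=\min\Big\{1,\max_i\operatorname{dist}(x,X_i)\Big\},\qquad H_\nu=F+\nu D^{1/\nu}.$$

A *box* is a product of $m$ compact intervals with rational endpoints, where single points count as intervals. Let $\mu_B$ be the product of the uniform laws on the factors of a box $B$. For a pair $(B,\nu)$ with $B\subset Q$, define

$$V_p(t)=\int x_p\,\big(t-H_\nu(x)\big)_+\,\mu_B(dx),\qquad p=0,\dots,m.\tag{4}$$

Each $V_p$ is $R$-Lipschitz, and $V_0$ is nonnegative and nondecreasing.

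## III. Distributed Algorithm and Hypotheses

### A. Distributed Subgradient-Free Algorithm with Randomized Differences

The algorithm first selects a pair $(B,\nu)$ that isolates one minimizer. It then estimates the functions (4) and fits series to them.

**Definition 1.** For an integer $q\ge2$, let $\mathcal A_q$ be the set of series (1) with $J=q$, exponents in $\{1,1+\frac1q,1+\frac2q,\dots\}$, and

$$\sum_{\alpha,l}|a_{\alpha l}|(2/q)^\alpha\le q .$$

We set $u(0)=0$. A *$q$-model* is a tuple $\mathbf u=(u_0,\dots,u_m)\in\mathcal A_q^{m+1}$ in which $u_0$ has a leading index $(\alpha,l)$ with $\alpha\le q$ and $|a_{\alpha l}(u_0)|\ge1/q$. Its *center* is

$$c(\mathbf u)=\big(a_{\alpha l}(u_p)/a_{\alpha l}(u_0)\big)_{p=1}^m .$$

If $q$ divides $q'$, every $q$-model is a $q'$-model with the same center.

Time is divided into epochs $r=16,17,\dots$. Epoch $r$ uses three operations.

- *Flooding.* For $r$ steps, each agent replaces its number by the largest number held by itself or an in-neighbor.
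- *Common random draw.* Each agent draws a proposal and an independent uniform tag in $[0,1]$. Flooding spreads the proposal with the largest tag.
- $\mathrm{EVAL}(x,T)$. Each agent averages (3) over $T$ *sampling steps*. The agents apply $r^2$ steps of $v^i\leftarrow\sum_jw_k^{ij}v^j$ to these averages, then flood the results to obtain the returned value. A second flooding gives them $D(x)$.

Fix an enumeration of all pairs $(B,\nu)$. In epoch $r$, put

$$N=2^r,\qquad \gamma=\frac1{\ln r},\qquad \gamma'=\frac1{\ln\ln r},$$

$$\Lambda=\frac Rr\{-r,\dots,r\}^m,\qquad \mathcal T=2^{-r}\mathbb Z\cap[-r,r].$$

All ties are broken lexicographically.

**Algorithm 1** (epoch $r$; each agent starts with any estimate in $X_i$).

1. **Coarse search.** Obtain $R$ by flooding. Compute $\hat F(x)=\mathrm{EVAL}(x,N)$ for all $x\in\Lambda$. Let $z$ minimize $\hat F$ over $\{x\in\Lambda:D(x)\le R\sqrt m/r\}$, and put $\hat F^*=\hat F(z)$.

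2. **Selection.** A pair $(B,\nu)$ with $B\subset Q$ *passes* if the set
$$\Gamma=\big\{x\in\Lambda:\ \operatorname{dist}(x,B)\le\gamma,\ \ \hat F(x)+\nu D(x)^{1/\nu}\le\hat F^*+\gamma\big\}$$
is nonempty, has diameter at most $\gamma'$, and satisfies $\max_\Gamma D\le\gamma'$. Select the first passing pair among the first $r$ pairs, and replace $z$ by a point of its set $\Gamma$. If none passes, select $(Q,1)$ and keep $z$.

3. **Multilevel sampling.** Draw common independent points $x^1,\dots,x^N$ from $\mu_B$, and put $I_0=\{1,\dots,N\}$. For $\ell=0,\dots,r$, compute $Y_{s\ell}=\mathrm{EVAL}(x^s,2^\ell)$ for all $s\in I_\ell$. After each level $\ell<r$, split $I_\ell$ into consecutive pairs and form $I_{\ell+1}$ by keeping one member of each pair, chosen by a common fair coin. With
$$\psi_{s\ell}=x_p^s\big(t-Y_{s\ell}-\nu D(x^s)^{1/\nu}\big)_+,$$
set
$$\hat V_p(t)=\operatorname{av}_{I_0}\psi_{s0}+\sum_{\ell=1}^r\operatorname{av}_{I_\ell}\big(\psi_{s\ell}-\psi_{s,\ell-1}\big).\tag{5}$$

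4. **Tolerance.** By flooding, compute $S=\max_iN^{-1}\sum_k\big(1+(d_k^i)^2\big)$, where $k$ runs over the sampling steps of the epoch. Put $\tau_r=r^4\sqrt{S/N}$.

5. **Fit.** Find the least $q\in\{2,\dots,r\}$ for which there are $\hat h\in\mathcal T\cap[-r,r-1]$ and a $q$-model $\hat{\mathbf u}$ with no exponent above $r$ such that
$$|\hat V_p(\hat h+t)-\hat u_p(t)|\le\tau_r\qquad(0\le p\le m,\ \ t\in\mathcal T\cap[0,1/q]).\tag{6}$$

6. **Projection.** If a fit exists and $\|c(\hat{\mathbf u})-z\|\le2\gamma'$, put $\bar\xi_r=c(\hat{\mathbf u})$. Otherwise put $\bar\xi_r=z$. Throughout the next epoch, the estimate $\xi_k^i$ is a point of $X_i$ nearest to $\bar\xi_r$.

Step 5 consists of finitely many linear feasibility problems, one for each choice of $q$, $\hat h$, leading index and sign of the leading coefficient.

The schedule is deterministic. In early epochs flooding may be incomplete. Each agent then follows the schedule with its own numbers and makes any undefined choice arbitrarily. Nothing from these epochs is used later.

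An epoch contains between $2^r$ and $Cr^m2^r$ sampling steps. It also contains $O(2^r)$ operations, each with $O(r^2)$ communication steps. Hence every time $k$ in epoch $r+1$ satisfies

$$2^r\le k\le Cr^{m+2}2^r.\tag{7}$$

### B. Hypotheses and Technical Lemmas

**Hypothesis 1.** Each $f^i:\mathbb R^m\to\mathbb R$ is continuous, each $X_i$ is compact, and $X\neq\emptyset$.

**Hypothesis 2.** Each $W_k$ is doubly stochastic. For some $\eta>0$, we have $w_k^{ij}\ge\eta$ if $i=j$ or $(j,i)\in\mathcal E_k$, and $w_k^{ij}=0$ otherwise. For some $\kappa$, the union of any $\kappa$ consecutive graphs is strongly connected.

**Hypothesis 3.** The agents' random draws are mutually independent and independent of the family $\{\epsilon_k^i\}$. Moreover, $\sup_{i,k}\mathbb E(\epsilon_k^i)^2<\infty$.

The last hypothesis is needed only for the rate.

**Hypothesis 4.** The sets $X_i$ and the restriction of $F$ to $Q$ are subanalytic.

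**Remark 1.** Hypotheses 1–3 correspond to those of [1], without convexity, bounded subgradients or zero-mean noise. The agents need not know $n$, $\eta$, $\kappa$, the noise level, or whether Hypothesis 4 holds.

**Lemma 4** ([26, Prop. 1]). *Under Hypothesis 2, there are $\lambda>0$ and $\beta\in(0,1)$ such that $|[W_k\cdots W_s]_{ij}-1/n|\le\lambda\beta^{k-s}$ for all $k\ge s$.*

During flooding, the maximum reaches a new agent in every $\kappa$ steps until all agents hold it. So for $r\ge(n-1)\kappa$, flooding is exact and all agents compute the same $\bar\xi_r$.

**Lemma 5.** *Under Hypotheses 1–3, for large $r$ we have $\mathbb E\tau_r^2\le Cr^{m+8}2^{-r}$. There is also an event $\Omega_r$ of probability at least $1-2^{-r}$ on which*

$$|\hat F(x)-F(x)|\le\tau_r\quad(x\in\Lambda),$$

$$|\hat V_p(t)-V_p(t)|\le\tau_r/2\quad(0\le p\le m,\ t\in\mathcal T).$$

*Here $V_p$ refers to the selected pair.*

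*Proof.* See Appendix A.

By Markov's inequality and the Borel–Cantelli lemma, almost surely, for all but finitely many $r$,

$$\Omega_r\text{ occurs and }\ \tau_r^2\le r^{m+10}2^{-r}.\tag{8}$$

## IV. Main Results

We first establish consensus and convergence, then the rate, and finally the lower bounds.

**Theorem 1.** *Under Hypotheses 1–3, almost surely, $\|\xi_k^i-\xi_k^j\|\to0$ and $\operatorname{dist}(\xi_k^i,X^*)\to0$ for all $i,j$. In particular, if the minimizer is unique, all agents converge to it.*

*Proof.* Fix an outcome satisfying (8) for all but finitely many $r$. Every point of $Q$ is within $R\sqrt m/r$ of $\Lambda$, and $D$ is 1-Lipschitz. So a grid point nearest to a minimizer competes in Step 1, and $\limsup_r\hat F^*\le F^*$.

In both cases of Step 2,

$$D(z)\le\max\{\gamma',R\sqrt m/r\},\qquad F(z)\le\hat F^*+\gamma+\tau_r .$$

Every cluster point of the points $z$ therefore lies in $X^*$. Since $Q$ is compact and $\|\bar\xi_r-z\|\le2\gamma'$, we get $\operatorname{dist}(\bar\xi_r,X^*)\to0$. Finally, $X^*\subset X_i$ gives $\|\xi_k^i-\bar\xi_r\|\le\operatorname{dist}(\bar\xi_r,X^*)$ during epoch $r+1$. ∎

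The next theorem is the main result.

**Theorem 2.** *Under Hypotheses 1–4, there are a deterministic global minimizer $\xi^*\in X^*$ and a finite $a$ such that Algorithm 1 satisfies*

$$\sum_{i=1}^n\mathbb E\|\xi_k^i-\xi^*\|^2=O\!\left(\frac{(\ln k)^a}{k}\right)$$

*and*

$$\sum_{i=1}^n\|\xi_k^i-\xi^*\|^2=O\!\left(\frac{(\ln k)^a}{k}\right)\quad\text{almost surely.}$$

The proof uses four lemmas, proved in Appendices B–E. The first two assume Hypotheses 1–4 and identify a minimizer as the center of a model.

**Lemma 6.** *There are a pair $(B,\nu)$ and a point $\xi^*\in X^*$ such that $\xi^*$ is the unique minimizer of $H_\nu$ on $B$, with the following property. For large $r$, on $\Omega_r\cap\{\tau_r\le1/r\}$, Step 2 selects this pair and $\|z-\xi^*\|\le\gamma'$.*

**Lemma 7.** *For this pair, there are $q_0$ and a $q_0$-model $\mathbf u^*$ such that $c(\mathbf u^*)=\xi^*$ and $V_p(F^*+t)=u_p^*(t)$ for all $p$ and $t\in[0,1/q_0]$.*

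The other two are deterministic. They show that passing from values to centers costs only a power of $r$, that is, a power of $\ln k$.

**Lemma 8.** *Fix $q\ge2$ and $K>0$, and let $\mathcal J_r=[r^{-4q^2},1/(2q)]$. There is $b_0$ such that the following holds for large $r$. Every series (1) with $J=q$, exponents in $\{0,\frac1q,\frac2q,\dots\}$ and $\sum|a_{\alpha l}|q^{-\alpha}\le K$ satisfies*

$$\max_{\alpha\le q,\ l\le q}|a_{\alpha l}|\le r^{b_0}\Big(\sup_{\mathcal J_r}|u|+2^{-r}\Big).$$

**Lemma 9.** *Fix $q\ge2$. There is $b\ge1$ such that the following holds for large $r$ and all $\tau\in[2^{-r},r^{-b}]$. Suppose that $q$-models $\mathbf u,\tilde{\mathbf u}$ and numbers $h,\tilde h$ satisfy*

$$|V_p(h+t)-u_p(t)|\le\tau,\qquad |V_p(\tilde h+t)-\tilde u_p(t)|\le\tau$$

*for all $p$ and $t\in[0,1/q]$. Then $\|c(\mathbf u)-c(\tilde{\mathbf u})\|\le r^b\tau$.*

*Proof of Theorem 2.* Take $\xi^*$, $q_0$ and $\mathbf u^*$ from Lemmas 6 and 7. Put $q=q_0!$ and take $b$ from Lemma 9. We claim that, for large $r$ and $k$ in epoch $r+1$,

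$$\|\xi_k^i-\xi^*\|\le Cr^{b+1}\tau_r\qquad\text{on }\Omega_r.\tag{9}$$

If $\tau_r>r^{-b-1}$, this holds because $X_i$ is bounded. So assume $\tau_r\le r^{-b-1}$. Then Step 2 selects the pair of Lemma 6. Also $\tau_r\ge r^42^{-r/2}$, because $S\ge1$.

*A fit exists.* Delete from $\mathbf u^*$ all terms with exponent above $r$. The result is still a $q_0$-model. By the coefficient bound in Definition 1, it differs from $\mathbf u^*$ by at most $C2^{-r}$ on $[0,1/q_0]$. Rounding $F^*$ to $\mathcal T$ changes $V_p(F^*+t)$ by at most $R2^{-r}$. The misfit in (6) is thus at most $\tau_r/2+C2^{-r}\le\tau_r$. Hence Step 5 succeeds at an integer no larger than $q_0$, and both $\hat{\mathbf u}$ and $\mathbf u^*$ are $q$-models.

*The fitted center is accurate.* Termwise differentiation gives, uniformly over $u\in\mathcal A_q$,

$$|u'(t)|\le Ct^{-1/2},\qquad|u''(t)|\le Ct^{-2}\qquad(0<t\le1/q).\tag{10}$$

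In particular, these functions are uniformly $\frac12$-Hölder on $[0,1/q]$. Round $t\in[0,1/q]$ down to $\mathcal T$ and use (6) and Lemma 5. This gives

$$|V_p(\hat h+t)-\hat u_p(t)|\le\tfrac32\tau_r+C2^{-r/2}\le2\tau_r .$$

Lemma 9, applied to $(\hat h,\hat{\mathbf u})$ and $(F^*,\mathbf u^*)$ with $\tau=2\tau_r$, yields

$$\|c(\hat{\mathbf u})-\xi^*\|\le2r^b\tau_r\le2/r\le\gamma'.$$

Since $\|z-\xi^*\|\le\gamma'$, Step 6 sets $\bar\xi_r=c(\hat{\mathbf u})$. Since $\xi^*\in X_i$, we have $\|\xi_k^i-\xi^*\|\le2\|\bar\xi_r-\xi^*\|$. This proves (9).

*The rates.* By (9), Lemma 5 and the boundedness of $X_i$,

$$\mathbb E\|\xi_k^i-\xi^*\|^2\le Cr^{2b+m+10}2^{-r}+C2^{-r}.$$

By (8) and (9), almost surely $\|\xi_k^i-\xi^*\|^2\le Cr^{2b+m+12}2^{-r}$ for all but finitely many $r$. By (7), both assertions hold with $a=2b+2m+14$. ∎

We now show that Hypothesis 4 cannot simply be dropped, and that $a$ cannot be made universal.

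**Theorem 3.** *Let $m=1$ and $X_i=[-1,1]$, and let the observation errors be independent standard Gaussians. Fix any algorithm, possibly centralized and randomized, that makes at most $2n$ observations per step and outputs $\xi_k$. Consider the problems in which all $f^i$ equal one convex 1-Lipschitz function with a unique minimizer $\xi^*$.*

*(a) For every positive sequence $\rho_k\to0$, one of these problems has*

$$\limsup_{k\to\infty}\ \rho_k^{-1}\,\mathbb E|\xi_k-\xi^*|^2=\infty .$$

*(b) For every $a$, one of these problems is subanalytic and has*

$$\limsup_{k\to\infty}\ \frac{k}{(\ln k)^{a}}\,\mathbb E|\xi_k-\xi^*|^2=\infty .$$

We build these problems from their convex conjugates. Let $\Psi$ be convex and 1-Lipschitz on $[-1,1]$, and differentiable at $0$. Then

$$f(x)=\max_{|v|\le1}\{vx-\Psi(v)\}\tag{11}$$

is convex and 1-Lipschitz, and its set of minimizers is $\partial\Psi(0)=\{\Psi'(0)\}\subset[-1,1]$.

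**Lemma 10.** *Let $\Psi_\omega$, $\omega\in\{\pm1\}^{\mathbb N}$, be a measurable family of such functions. Suppose that flipping $\omega_j$ changes $\Psi_\omega$ by at most $\delta_j$ in the supremum norm, where $\delta_j\to0$, and changes $\Psi_\omega'(0)$ by $2\theta_j$ in absolute value. Put $k_j=\lfloor1/(2n\delta_j^2)\rfloor$. Then, for some $\omega$, the problem (11) satisfies $\mathbb E|\xi_{k_j}-\xi^*|^2\ge\theta_j^2/5$ for infinitely many $j$.*

*Proof.* See Appendix F.

*Proof of Theorem 3.* (a) Choose $\delta_j\downarrow0$ so fast that $\rho_{k_j}\le8^{-j}$, and put

$$\Psi_\omega(v)=\sum_{j\ge1}2^{-j}|v+\omega_j\delta_j| .$$

This function is convex and 1-Lipschitz. By dominated convergence, $\Psi_\omega'(0)=\sum_j2^{-j}\omega_j$. Lemma 10 applies with $\theta_j=2^{-j}$, and $\theta_j^2/\rho_{k_j}\ge2^j$.

(b) Take an odd positive integer $q$ with $2q>a$. With the real root $y=v^{1/q}$, put

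$$\Psi_\omega(v)=\frac14\Big(y^{q+1}+\sum_{j\ge1}\omega_je^{-3qj}\sin^q(jy)\Big).$$

The series converges uniformly on the complex disc $|y|\le2$. Hence $\Psi_\omega$ is subanalytic, and so is (11). Differentiation gives

$$\Psi_\omega'(v)=\frac{q+1}{4q}\,y+\frac14G_\omega(y),\qquad G_\omega(y)=\sum_{j\ge1}\omega_je^{-3qj}j\cos(jy)\Big(\frac{\sin jy}{y}\Big)^{q-1}.$$

On the disc, $|\cos jy|$ and $|\sin(jy)/y|$ are at most $e^{2j}$, so $|G_\omega|\le\sum_jje^{-j}<1$. Cauchy's estimate gives $|G_\omega'|\le1$ on $[-1,1]$. Therefore $\Psi_\omega'$ is increasing and $|\Psi_\omega'|\le3/4$.

Lemma 10 applies with $\delta_j=e^{-3qj}/2$ and $\theta_j=j^q\delta_j/2$. Here $\ln k_j$ is of order $j$, so $\theta_j^2$ is of order $(\ln k_j)^{2q}/k_j$. The claim follows from $2q>a$. ∎

**Remark 2.** By Theorem 3(a), no algorithm attains the rate of [1, Thm. 3] under the hypotheses given there. The convergence statement [1, Thm. 2] also fails as written, because its step sizes $\iota_k$ are summable. To see this, take $m=1$, $f^i(x)=|x|$, no noise, and $X_i=[-M,M]$ with $M>\sum_k\iota_k$. Start every agent at $M$. The search directions of [1] have modulus at most one, so all estimates remain at least $M-\sum_k\iota_k>0$. Our proofs use no result of [1].

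**Remark 3.** Theorem 2 is an asymptotic statement about each fixed problem. Its constants cannot be uniform over all problems, as the objectives $\pm\delta x$ on $[-1,1]$ show when $\delta\to0$. The constants from our proof can be very large, and our exponent $a$ grows with $m$. We claim no efficiency at practical horizons.

## V. Example

We illustrate the mechanism by an exact calculation rather than a simulation. Take two agents with $X_1=X_2=[-1,1]$ and

$$f^1(x)=2(\vartheta-x)_+,\qquad f^2(x)=2(x-\vartheta)_+^4,\qquad|\vartheta|<1 .$$

The objective is convex, has a kink at its minimizer $\vartheta$, and grows only quartically on the right. For $B=[-1,1]$ and small $t>0$,

$$V_0(F^*+t)=\tfrac25t^{5/4}+\tfrac14t^2,$$

$$V_1(F^*+t)=\vartheta\,V_0(F^*+t)+\tfrac16t^{3/2}-\tfrac1{12}t^3 .$$

The weighted mean $V_1/V_0$ has bias of order $t^{1/4}$. Even at $t=k^{-1/2}$, its squared error is of order $k^{-1/4}$, which is also what the value bounds of [8]–[11] guarantee.

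In contrast, the ratio of the coefficients of $t^{5/4}$ is exactly $\vartheta$. Algorithm 1 recovers this ratio with squared error $O((\ln k)^a/k)$, without knowing $F^*$, the exponents, or the form of the local functions.

## VI. Conclusions

A single distributed algorithm, using only noisy function values, locates a global minimizer of every continuous subanalytic problem with mean-square error $(\ln k)^{O(1)}/k$. Kinks, flat minima, non-convexity and degenerate intersections of constraints affect only the constants and the power of the logarithm. That power is necessarily unbounded over the class, and general convex problems admit no rate. Its best value for a given type of singularity remains open.

## Appendix

### A. Proof of Lemma 5

Let $U=N^{-1}\sum_i\sum_k(\epsilon_k^i)^2$, with $k$ running over the sampling steps of the epoch. All queries lie in $Q$, where the $f^i$ are bounded. So (3) gives $U\le CS$. There are at most $Cr^mN$ sampling steps, so $\mathbb ES\le Cr^m$. This proves the bound on $\mathbb E\tau_r^2$.

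We now apply Lemma 3 in three ways.

*Observation errors.* A call $\mathrm{EVAL}(x,T)$ uses a deterministic set $A$ of sampling steps. Put $e^i=T^{-1}\sum_{k\in A}\Delta_k^i\epsilon_k^i$. By Lemma 4 and the stochasticity of the weights, the output $Y$ satisfies

$$|Y-F(x)|\le\max_i|e^i|+C\beta^{r^2}.$$

Apply Lemma 3 to each $e^i$, conditionally on the noise. Outside the exceptional events, for large $r$,

$$|Y-F(x)|\le\frac rT\Big(\sum_i\sum_{k\in A}(\epsilon_k^i)^2\Big)^{1/2}+2^{-r}.$$

Put $\chi=r\sqrt{U/N}+2^{-r}$, so that $\chi\le Cr\sqrt{S/N}$. The errors in Step 1 are at most $\chi\le\tau_r$. Different calls use disjoint sampling steps, and $2^\ell|I_\ell|=N$. Hence

$$\frac1{|I_\ell|}\Big(\sum_{s\in I_\ell}|Y_{s\ell}-F(x^s)|^2\Big)^{1/2}\le\chi\qquad(0\le\ell\le r).\tag{12}$$

*Sample points.* Fix $p$ and $t\in\mathcal T$. Put $\psi_s=x_p^s(t-H_\nu(x^s))_+$ and $\zeta_{s\ell}=\psi_{s\ell}-\psi_s$. Then $|\zeta_{s\ell}|\le R|Y_{s\ell}-F(x^s)|$, and (5) rearranges to

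$$\hat V_p(t)=\operatorname{av}_{I_0}\psi_s+\sum_{\ell=0}^{r-1}\big(\operatorname{av}_{I_\ell}\zeta_{s\ell}-\operatorname{av}_{I_{\ell+1}}\zeta_{s\ell}\big)+\operatorname{av}_{I_r}\zeta_{sr}.\tag{13}$$

Given Steps 1 and 2, the $\psi_s$ are independent, have mean $V_p(t)$, and are bounded by $Cr$. By Lemma 3, the first term of (13) is within $Cr^2/\sqrt N$ of $V_p(t)$, outside an exceptional event. The last term is at most $R\chi$ in modulus by (12), since $|I_r|=1$.

*Coins.* Condition on everything up to the end of level $\ell$. The $\ell$-th summand in (13) is then

$$\frac1{|I_\ell|}\sum_{\text{pairs }\{s,s'\}}\pm(\zeta_{s\ell}-\zeta_{s'\ell}),$$

with independent uniform signs. By Lemma 3 and (12), its modulus is at most $\sqrt2\,rR\chi$ outside the exceptional events.

Altogether, $|\hat V_p(t)-V_p(t)|\le Cr^3\sqrt{S/N}\le\tau_r/2$ for large $r$. There are $O(r^22^r)$ exceptional events, each of probability at most $2e^{-r^2/2}$. Their union has probability at most $2^{-r}$ for large $r$. ∎

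### B. Proof of Lemma 6

For a pair with $B\subset Q$, let $Z=\{x\in B:H_\nu(x)\le F^*\}$. Call the pair *admissible* if $Z$ is a single point and this point lies in $X$. The point then belongs to $X^*$ and is the unique minimizer of $H_\nu$ on $B$.

*An admissible pair exists.* By Lemma 1,

$$(F^*-F)_+\le C_0D^\theta\quad\text{on }Q.\tag{14}$$

Take $\nu>\max\{C_0,1/\theta\}$. Since $D\le1$, we have $H_\nu>F^*$ on $Q\setminus X$. So $Z=B\cap X^*$ for every box $B\subset Q$.

The projection of $X^*$ on the first coordinate is a nonempty finite union of points and intervals. Some rational interval meets it in exactly one point: take a rational point of one of its intervals, or a short interval around an isolated point. Restrict the first coordinate to this interval, and repeat with the remaining part of $X^*$ and the next coordinate. After $m$ steps, and after intersecting with $Q$, we obtain a box that meets $X^*$ in exactly one point.

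*The test recognizes admissibility.* Work on $\Omega_r\cap\{\tau_r\le1/r\}$. All bounds below are uniform on this event. Hölder continuity of $F$ bounds $\hat F^*$ from above, and (14) bounds it from below. Thus $|\hat F^*-F^*|\le Cr^{-\theta'}=o(\gamma)$ for some $\theta'>0$.

Fix a pair. Since $H_\nu$ is Hölder continuous, for large $r$ a grid point nearest to any point of $Z$ belongs to $\Gamma$. Conversely, every $x\in\Gamma$ satisfies

$$\phi(x):=\operatorname{dist}(x,B)+\big(H_\nu(x)-F^*\big)_+\le3\gamma .$$

The zero set of $\phi$ is $Z$. If $Z$ is empty, $\phi$ has a positive minimum on $Q$, so $\Gamma$ is empty for large $r$. Otherwise, Lemma 1 gives $\operatorname{dist}(x,Z)\le C\gamma^{\theta''}=o(\gamma')$ on $\Gamma$, for some $\theta''>0$. The Hausdorff distance between $\Gamma$ and $Z$ is then $o(\gamma')$.

Hence, for large $r$, the pair passes exactly when $Z$ is nonempty, has diameter zero, and satisfies $D=0$ on $Z$. This is admissibility. Apply this conclusion to the finitely many pairs up to the first admissible one, and let $\xi^*$ be the point of its set $Z$. That pair is selected, and $z\in\Gamma$ gives $\|z-\xi^*\|\le\gamma'$. ∎

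### C. Proof of Lemma 7

Apply Lemma 2, integrating over the nondegenerate coordinates of $B$. It shows that $u_p^*(t)=V_p(F^*+t)$ has an expansion (1). If $B$ is a point, the expansion is simply $\xi_p^*t$.

Since $H_\nu\ge F^*$ on $B$, we have $|u_p^*(t)|\le Rt$. So no exponent below $1$ occurs. By continuity of $H_\nu$, we have $u_0^*(t)>0$ for $t>0$, so $u_0^*$ has a leading index $(\alpha,l)$.

As $t\downarrow0$, the sets $\{x\in B:H_\nu(x)\le F^*+t\}$ shrink to $\xi^*$. Therefore $u_p^*-\xi_p^*u_0^*=o(u_0^*)$. The coefficient of this difference at $(\alpha,l)$ must vanish, that is,

$$a_{\alpha l}(u_p^*)=\xi_p^*\,a_{\alpha l}(u_0^*).$$

Finally, take for $q_0$ a sufficiently large common multiple of the denominators in the $m+1$ expansions. The expansions then hold on $[0,1/q_0]$, and all requirements of Definition 1 are met. ∎

### D. Proof of Lemma 8

Write $A\lesssim A'$ if $A\le r^{e}A'$ for large $r$, where $e$ and the threshold depend only on $q$ and $K$.

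*An extrapolation operator.* For $j=1,\dots,r$, put

$$z_j=(j/r)^{2q},\qquad \pi_j=2(-1)^{j-1}\binom{2r}{r+j}\Big/\binom{2r}{r}.$$

Then $|\pi_j|\le2$. The central difference of order $2r$ annihilates polynomials of degree below $2r$. Applying this to even powers gives

$$\sum_j\pi_j=1,\qquad \sum_j\pi_jz_j^\alpha=0\quad\text{for }\alpha\in\Big\{\frac1q,\dots,\frac{r-1}q\Big\}.$$

Define $(\mathcal Lg)(t)=\sum_j\pi_jg(z_jt)$ and $(\mathcal Dg)(t)=g(t)-g(t/\mathrm e)$, where $\mathrm e$ is Euler's number. For a polynomial $P$,

$$\mathcal L\big[t^\alpha P(\ln t)\big]=t^\alpha\sum_j\pi_jz_j^\alpha P(\ln t+\ln z_j).$$

If $\alpha=0$, this preserves the top coefficient of $P$. If $0<\alpha<r/q$, it lowers the degree of $P$. So $\mathcal L^{q+1}$ annihilates every term of our series with $0<\alpha<r/q$.

*Induction over the indices.* Put $E=\sup_{\mathcal J_r}|u|+2^{-r}$. We treat the indices $(\alpha,l)$ with $\alpha\le q$ in order. Suppose that all coefficients preceding $(\alpha,l)$ are $\lesssim E$ in modulus.

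Subtract those terms from $u$ and divide by $t^\alpha$. The result $g$ satisfies $\sup_{\mathcal J_r}|g|\lesssim E$. Write

$$g(t)=P(\ln t)+g_1(t)+g_2(t).$$

Here $P$ has degree at most $l$, and its coefficient of degree $l$ is $a_{\alpha l}$. The part $g_1$ contains the exponents in $(0,r/q)$, and $g_2$ contains those at least $r/q$.

Let $t_1=2^{-q}/q$. If $t\le t_1$ and $\alpha'-\alpha\ge r/q$, then $t^{\alpha'-\alpha}\le q^qq^{-\alpha'}2^{-r}$. Hence $|g_2|\lesssim2^{-r}$ on $[r^{-4q^2},t_1]$. The properties of $\mathcal L$ give

$$l!\,a_{\alpha l}=\big(\mathcal D^l\mathcal L^{q+1}(g-g_2)\big)(t_1).$$

The right side is a linear combination of values of $g-g_2$ with total absolute weight at most $2^q(2r)^{q+1}$. Its nodes lie between $t_1\mathrm e^{-q}r^{-2q(q+1)}$ and $t_1$, hence in $[r^{-4q^2},t_1]\subset\mathcal J_r$ for large $r$. Thus $|a_{\alpha l}|\lesssim E$.

The number of induction steps depends only on $q$, which completes the proof. ∎

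### E. Proof of Lemma 9

We use $\lesssim$ as in Appendix D. The hidden exponents depend only on $q$. In particular, they do not depend on $b$, which we take sufficiently large. Put $\delta=h-\tilde h$.

*Step 1: a crude bound on $\delta$.* In a $q$-model, the non-leading terms of $u_0$ sum to at most

$$C\big(|\ln t|^{-1}+t^{1/q}|\ln t|^q\big)$$

times the leading term, in modulus, for small $t$. Here $C$ depends only on $q$. So there is $t_q\in(0,1/q]$ such that every $q$-model satisfies $|u_0(t)|\ge t^q/(2q)$ on $(0,t_q]$.

Suppose $\delta>0$, and put $t=\min\{\delta,t_q\}$. Since $V_0$ is nonnegative and nondecreasing, and $u_0(0)=0$,

$$\frac{t^q}{2q}\le|\tilde u_0(t)|\le V_0(\tilde h+t)+\tau\le V_0(h)+\tau\le2\tau .$$

For large $r$ this forces $t=\delta$. The case $\delta<0$ is symmetric. Therefore

$$|\delta|\le(4q\tau)^{1/q}\le Cr^{-b/q}.\tag{15}$$

For large $b$ and $r$, every $t\in\mathcal J_r$ thus has $t+\delta\in[t/2,1/q]$. Since $h+t=\tilde h+(t+\delta)$,

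$$|u_p(t)-\tilde u_p(t+\delta)|\le2\tau\qquad(t\in\mathcal J_r).\tag{16}$$

*Step 2: a sharp bound on $\delta$.* By symmetry, assume that the leading index $(\tilde\alpha,\tilde l)$ of $\tilde u_0$ has exponent no larger than the leading exponent of $u_0$. Consider the series

$$g=u_0-\tilde u_0-\delta\,\tilde u_0' .$$

It satisfies the assumptions of Lemma 8 with $K$ depending only on $q$. By (10), (16) and Taylor's formula, $\sup_{\mathcal J_r}|g|\lesssim\tau+\delta^2$.

Neither $u_0$ nor $\tilde u_0$ contains the exponent $\tilde\alpha-1$. So the coefficient of $g$ at $(\tilde\alpha-1,\tilde l)$ is

$$-\delta\,\tilde\alpha\,a_{\tilde\alpha\tilde l}(\tilde u_0),$$

whose modulus is at least $|\delta|/q$. Lemma 8 gives $|\delta|\lesssim\tau+\delta^2$. For large $b$, (15) lets us absorb the quadratic term into the left side. Hence $|\delta|\lesssim\tau$.

*Step 3: the centers.* Now (10) and (16) give $\sup_{\mathcal J_r}|u_p-\tilde u_p|\lesssim\tau$. By Lemma 8,

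$$|a_{\alpha l}(u_p)-a_{\alpha l}(\tilde u_p)|\lesssim\tau\qquad(\alpha\le q,\ l\le q,\ 0\le p\le m).$$

For large $b$, these differences are below $1/q$. Both leading coefficients have modulus at least $1/q$, so $u_0$ and $\tilde u_0$ have the same leading index.

The coordinates of the two centers are therefore ratios of coefficients at the same index. The numerators are at most $q(q/2)^q$ in modulus, and the denominators are at least $1/q$. So the ratios differ by $\lesssim\tau$. Enlarging $b$ once more proves the lemma. ∎

### F. Proof of Lemma 10

Let $\omega'$ be $\omega$ with its $j$-th sign flipped. The corresponding functions (11) differ by at most $\delta_j$ everywhere. By the chain rule, the Kullback–Leibler divergence between the two laws of the first $k_j$ steps is at most $2nk_j\delta_j^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Put $p_j(\omega)=\mathbb P_\omega\big(|\xi_{k_j}-\Psi_\omega'(0)|\ge\theta_j\big)$. The two minimizers are $2\theta_j$ apart, so $p_j(\omega)+p_j(\omega')\ge1/2$.

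For independent uniform signs $\omega$, the mean of $p_j$ is therefore at least $1/4$. By the reverse Fatou lemma, so is the mean of $\limsup_jp_j$. Hence some $\omega$ has $p_j(\omega)\ge1/5$ for infinitely many $j$, which gives the claim. ∎
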